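\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\To}{\Rightarrow}
\newcommand{\law}{\operatorname{law}}

\begin{document}

\title{Fluid Limits for Aging Policies with Intersecting Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-preemptive single server queues in which priority values follow continuous aging trajectories that may intersect. We assume that the fluid scaled input has a continuous limit and that no initial job is of macroscopic size. We prove convergence to the unique solution of a measure-valued fluid model whenever the limiting input has no \emph{double envelope}, that is, roughly, no curve touched by two different streams of work at the same times. If there is a double envelope, convergence fails for some smaller input under suitable tie-breaking. We obtain the fluid limits of highest response ratio next and of the fair sojourn protocol, for general time-varying inputs, and compute both in constant overload.

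\medskip
\noindent{\bf AMS subject classifications:} 60K25, 60F17, 60G57, 68M20

\medskip
\noindent{\bf Keywords:} fluid limits, measure-valued processes, aging, highest response ratio next, fair sojourn protocol, inverse first passage problem
\end{abstract}

\section{Introduction}

Favoring short jobs keeps a queue short \cite{Schrage}, but it can make large jobs wait very long. Aging counters this by improving the priority of a job while it waits. Each job then traces a trajectory on the time-priority plane, and the server picks the job whose trajectory is currently lowest.

Under linear or exponential aging with a common rate, waiting jobs never overtake each other. Other rules are less simple. \emph{Highest response ratio next} (HRRN) \cite{BH} serves the job with the largest ratio of waiting time to size, so a small job eventually overtakes a larger and older one. The \emph{fair sojourn protocol} (FSP) \cite{FH} ranks jobs by their remaining work in a virtual processor sharing queue, so the speed of aging depends on the state.

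Fluid limits for size based scheduling without aging were obtained in \cite{DGP} and \cite{GK}. Atar, Biswas, Kaspi and Ramanan \cite{ABKR} treated time-varying inputs by means of a measure-valued Skorokhod map, an approach extended to earliest-deadline-first networks in \cite{AS}. This map requires an ordering of the jobs that does not change with time.

The closest work to ours is that of Shadmi \cite{Shadmi}, on shortest job first with aging (SJFA). There, all trajectories solve one Lipschitz differential equation $g'=f(g,t)$ and the limiting arrival measures are atomless. A change of coordinates freezes the priorities, and the map of \cite{ABKR} gives the fluid limit. That paper singles out HRRN and FSP as policies beyond the reach of its method, and we know of no later treatment of their fluid limits.

Overtaking has been studied for finitely many classes under the names delay dependent priority and accumulating priority \cite{Kleinrock,STZ}. In particular, Oz, Shneer and Ziedins \cite{OSZ} analyze a fluid model of an overloaded accumulating priority queue with finitely many classes and constant rates.

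Our aim is to determine when a fluid limit exists for arbitrary continuous trajectories. Some condition is needed: the convergence proved in \cite{Shadmi} can fail as soon as linear aging is run at two different rates, even with atomless arrival measures. The obstruction is a curve that two different streams of work touch at the same times without crossing it. We call it a double envelope. For inputs with a continuous fluid limit and no macroscopic initial job, we prove the following.
\begin{itemize}
\item Without a double envelope, the queue converges to the unique solution of a fluid model, however ties are broken (Theorem \ref{thm:main}).
\item With a double envelope, there is a smaller input for which, under suitable tie-breaking, the composition of the queue has two different limits (Theorem \ref{thm:converse}).
\item The condition always holds for the rules of \cite{Shadmi}, with or without atoms, and for HRRN. It also holds for every continuous rule that is strictly increasing in the job size, if the size has an atomless law given the arrival time (Proposition \ref{prop:criteria} and Corollary \ref{cor:hrrn}).
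\item The non-preemptive FSP has a fluid limit, given by a Skorokhod type formula in terms of the limiting virtual clock (Theorem \ref{thm:fsp}).
\end{itemize}

Several ideas come from elsewhere. Our fluid model adapts the complementarity conditions of \cite{ABKR}. Atar \cite{Atar} uses a related formulation for Brownian particles with selection. Describing the limit by a frontier amounts to an inverse first passage problem, studied for diffusions in \cite{Anulova,CCCS,EJ} and for more general processes in \cite{KS}; the cutoffs of \cite{AL} play a similar role in matching markets. Our uniqueness proof splits the time axis into two sets, as in Loynes' argument for Root's barrier \cite{Loynes}, and combines this with an $L^1$ estimate in the spirit of \cite{CT}. The added difficulty is that trajectories can touch the frontier without crossing it, so the frontier need not determine which work is served. For FSP we need a fluid limit for processor sharing. Such limits are known for constant rates \cite{JR,GPW,PSW} and for time-varying Markovian queues \cite{HHM}, and we prove the version we use.

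The model and the results are in \S2, and the proofs are in \S3. In \S4 we give the two-rate counterexample and solve HRRN and FSP in constant overload.

\subsection*{Notation}
For a Polish space $E$, let $\M=\M(E)$ be the finite Borel measures on $E$ with the bounded Lipschitz metric, which induces weak convergence. We write $\D_\M$ for the c\`adl\`ag paths $\R_+\to\M$ with the $J_1$ topology, and $\C_\M$ for the continuous ones. A superscript $\uparrow$ indicates that the increments are nonnegative measures. $\C^\uparrow$ is the set of continuous non-decreasing real functions on $\R_+$ that vanish at $0$. To $\alpha,\beta\in\D_\M^\uparrow$ we associate the measures $A,B$ on $\R_+\times E$ with $A([0,t]\times C)=\alpha_t(C)$ and $B([0,t]\times C)=\beta_t(C)$.

The Skorokhod map is $\Gamma=(\Gamma_1,\Gamma_2)$, where $\Gamma_2(\psi)(t)=-\inf_{s\le t}(\psi(s)\wedge0)$ and $\Gamma_1(\psi)=\psi+\Gamma_2(\psi)$. By Skorokhod's lemma, if $\psi$ is continuous and $\psi(0)\ge0$, then $\Gamma(\psi)$ is the only pair $(\phi,\eta)$ with $\phi=\psi+\eta\ge0$, $\eta\in\C^\uparrow$ and $\int\phi\,d\eta=0$.

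\section{Aging policies}
\subsection{Queueing model}\label{sec:model}

An \emph{aging rule} consists of a Polish space $E$ of types and a jointly continuous function $(z,t)\mapsto g_z(t)$ from $E\times\R_+$ to $\R$. A job of type $z$ has priority value $g_z(t)$ at time $t$. The type may record the arrival time, the size, a class, or a whole random trajectory.

In the $N$-th queue, job $i$ has arrival time $\tau_i^N\ge0$, size $S_i^N>0$ and type $Z_i^N$. Jobs present initially have $\tau_i^N=0$, and finitely many jobs arrive in bounded time. The cumulative service capacity $\mu^N$ has paths in $\C^\uparrow$. No independence is assumed.

The server is free just before time $0$. Whenever it is free and jobs are waiting, including jobs arriving at that instant, it admits a job with the lowest current value and serves it to completion. Ties may be broken in any measurable way. Let $\theta_i^N\in[\tau_i^N,\infty]$ be the admission time of job $i$. The work that has arrived, has been admitted, and is waiting is described by
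\[
\alpha_t^N=\sum_iS_i^N\ind{\tau_i^N\le t}\delta_{Z_i^N},\qquad
\beta_t^N=\sum_iS_i^N\ind{\theta_i^N\le t}\delta_{Z_i^N},\qquad
\xi^N=\alpha^N-\beta^N.
\]
Let $\iota^N(t)$ be the capacity lost to idleness by time $t$, and $J^N(t)$ the residual work in service. Then
\begin{equation}\label{eq:balance}
\beta_t^N(E)+\iota^N(t)=\mu^N(t)+J^N(t).
\end{equation}
Residual work of size $o(N)$ in service before time $0$ would only add a negligible term to \eqref{eq:balance}.

A bar denotes division by $N$. A hat denotes the image under $z\mapsto g_z(t)$. For instance, $\hat\xi_t^N(-\infty,x]$ is the waiting work whose value at time $t$ is at most $x$. The hatted processes are the state descriptors of \cite{Shadmi}.

\subsection{Main results}

An \emph{input} is a pair $(\alpha,\mu)\in\C_\M^\uparrow\times\C^\uparrow$. The initial work $\alpha_0$ need not be zero.

\begin{assumption}\label{ass}
$(\bar\alpha^N,\bar\mu^N)\To(\alpha,\mu)$ for a possibly random input $(\alpha,\mu)$, and $N^{-1}\max\{S_i^N:\tau_i^N=0\}\to0$ in probability.
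\end{assumption}

The second part follows from the first if the size of an initial job is a continuous function of its type, as in \cite{Shadmi}, HRRN and FSP. Indeed, for large $N$ a job of size at least $\varepsilon N$ would put mass at least $\varepsilon$ outside any given compact set, contrary to tightness.

\begin{definition}
A \emph{fluid solution} for the input $(\alpha,\mu)$ is a triplet $(\xi,\beta,\iota)\in\C_\M\times\C_\M^\uparrow\times\C^\uparrow$ such that
\begin{itemize}
\item[(F1)] $\xi=\alpha-\beta$;
\item[(F2)] $\beta(E)+\iota=\mu$;
\item[(F3)] $\xi_u\{z':g_{z'}(u)<g_z(u)\}=0$ for $B$-a.e.\ $(u,z)$;
\item[(F4)] $\xi_u(E)=0$ for $d\iota$-a.e.\ $u$.
\end{itemize}
\end{definition}

By Skorokhod's lemma, the total work $W=\xi(E)$ and the lost capacity depend only on the input:
\begin{equation}\label{eq:W}
(W,\iota)=\Gamma(\alpha(E)-\mu).
\end{equation}

A \emph{curve} is a continuous function $e:K\to\R$ on a compact set $K\subset\R_+$. A pair $(s,z)$, consisting of an arrival time and a type, \emph{touches $e$ at} $u\in K$ if
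\[
s\le u,\qquad g_z(u)=e(u),\qquad g_z(v)\ge e(v)\quad\text{for all }v\in K\cap[s,\infty).
\]
The pairs that touch $e$ at some time form a Borel set, namely a closed set minus a countable union of closed sets.

\begin{definition}
An input has an \emph{envelope} if there are a curve $e$ and random variables $U$ and $(\sigma,Z)$, with $\law(U)\ll d\mu$ and $\law(\sigma,Z)\ll A$, such that $(\sigma,Z)$ touches $e$ at $U$ almost surely. It has a \emph{double envelope} if this holds, with the same $e$ and $U$, for two pairs $(\sigma_1,Z_1)$ and $(\sigma_2,Z_2)$ with $Z_1\ne Z_2$ almost surely.
\end{definition}

These random variables live on an auxiliary probability space. Their properties are preserved by conditioning on an event of positive probability.

For $\ell:\R_+\to[-\infty,\infty]$, let $\theta_\ell(s,z)=\inf\{v>s:g_z(v)<\ell(v)\}$, with $\inf\emptyset=\infty$. The sets $\{\theta_\ell<t\}$ are open, so $\theta_\ell$ is Borel.

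\begin{theorem}\label{thm:main}
Fix any aging rule.
\begin{enumerate}
\item[(i)] Every input has a fluid solution. An input with no double envelope has exactly one.
\item[(ii)] Suppose that Assumption \ref{ass} holds and that, almost surely, $(\alpha,\mu)$ has no double envelope. Then $(\bar\xi^N,\bar\beta^N,\bar\iota^N)\To(\xi,\beta,\iota)$, the fluid solution for $(\alpha,\mu)$. Jointly, $N^{-1}(\hat\xi^N,\hat\beta^N)\To(\hat\xi,\hat\beta)$.
\item[(iii)] Suppose that an input has no envelope, and let $\iota$ be given by \eqref{eq:W}. Then there is an upper semicontinuous $\ell:\R_+\to[-\infty,\infty]$ with
\begin{equation}\label{eq:frontier}
A\{\theta_\ell\le t\}=\mu(t)-\iota(t),\qquad t\ge0.
\end{equation}
For every such $\ell$, the fluid solution is
\begin{equation}\label{eq:formula}
\beta_t(C)=A\{(s,z):z\in C,\ \theta_\ell\le t\},\qquad
\xi_t(C)=A\{(s,z):z\in C,\ s\le t<\theta_\ell\}.
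\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:converse}
Let a deterministic input $(\alpha,\mu)$ have a double envelope, and let $y:E\to(0,\infty)$ be continuous. Then there are an input $(\alpha^\circ,\mu^\circ)$ with $A^\circ\le A$ and $d\mu^\circ\le d\mu$, and two sequences of deterministic queues with suitable tie-breaking, with the following properties. Every job has $(\tau_i^N,Z_i^N)\in\operatorname{supp}A$ and size $y(Z_i^N)$. Both sequences satisfy Assumption \ref{ass} with limit $(\alpha^\circ,\mu^\circ)$. Along the two sequences, $\bar\xi^N$ converges to different limits.
\end{theorem}

Together these theorems give an exact criterion. Suppose that the admissible pairs of arrival time and type form a closed set $R\subset\R_+\times E$. Then $\bar\xi^N$ converges for all admissible sequences satisfying Assumption \ref{ass}, and all ways of breaking ties, if and only if no input carried by $R$ has a double envelope. For necessity, interleave the two sequences of Theorem \ref{thm:converse}. We do not claim that convergence fails for every input that has a double envelope, since the server may never reach that envelope.

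The condition can be checked without solving the fluid model.

\begin{proposition}\label{prop:criteria}
An input has no double envelope in each of the following cases. In case (c) it has no envelope.
\begin{enumerate}
\item[(a)] Trajectories of distinct types never meet.
\item[(b)] Each $g_z$ is differentiable on $(0,\infty)$, and distinct types never have the same value and the same derivative at the same time. Moreover, under the restriction of $A$ to $\{s>0\}$, one of the following holds:
\begin{enumerate}
\item[(b1)] the conditional laws of the initial value $g_z(s)$ given $s$ are atomless;
\item[(b2)] there is a constant $c$ such that almost every $(s,z)$ satisfies $g_z(s)=c>g_z(t)$ for all $t>s$.
\end{enumerate}
\item[(c)] There is a Borel map $\pi$ from $\R_+\times E$ to a Polish space with two properties. For every $T$, the conditional laws of $A|_{[0,T]\times E}$ given $\pi$ are atomless. Outside an $A$-null set, any two distinct pairs with the same image under $\pi$ can be labeled $(s,z),(s',z')$ so that $s\le s'$ and $g_z(t)<g_{z'}(t)$ for all $t\ge s'$.
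\end{enumerate}
If $E$ is an interval of $[-\infty,\infty]$ and $g_z(t)$ is strictly increasing in $z$, then (a) holds and, for every $x\in E$,
\begin{equation}\label{eq:static}
\big(\xi\{z\le x\},\ \beta\{z>x\}+\iota\big)=\Gamma\big(\alpha\{z\le x\}-\mu\big).
\end{equation}
\end{proposition}

To recover \cite[Theorem 1]{Shadmi}, take $E=\R$ and let $g_z$ solve $g'=f(g,t)$ with $g(0)=z$. The map $(z,t)\mapsto(g_z(t),t)$ is a homeomorphism, so $N^{-1}\hat\alpha^N$ converges to a continuous limit exactly when $\bar\alpha^N$ does. Then \eqref{eq:static} is the formula of that theorem, and atomlessness is not needed.

Case (c) requires no smoothness and no bound on the number of intersections. For example, let the type be $(\tau,S)$, and let the value be any continuous function of $(\tau,S,t)$ that is strictly increasing in $S$. If the size has atomless conditional laws given the arrival time under $A$, then (c) holds with $\pi(s,z)=s$.

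For HRRN take
\begin{equation}\label{eq:hrrn}
E=\R\times(0,\infty),\qquad g_{(a,y)}(t)=-(t-a)/y.
\end{equation}
A job of type $(a,y)$ has size $y$, began waiting at time $a$, and has $\tau=a^+$. Thus initial jobs may have arbitrary ages.

\begin{corollary}\label{cor:hrrn}
For HRRN, Assumption \ref{ass} alone implies the conclusion of Theorem \ref{thm:main}(ii).
\end{corollary}

Finally we consider FSP in the non-preemptive form described in \cite{Shadmi}. Take $E=(0,\infty)$ and $Z_i^N=S_i^N$, so that $\alpha^N$ records work by size. A virtual processor sharing queue with capacity $\mu^N$ receives a copy of each job at time $\tau_i^N$. Let $n^N(t)$ be the number of jobs in it, and define its clock by $dV^N=\ind{n^N>0}\,d\mu^N/n^N$. The real server uses the values
\[
g_i^N(t)=S_i^N-V^N(t)+V^N(\tau_i^N),
\]
whose positive parts are the virtual residual sizes. Let $\zeta_t^N=\sum_iS_i^N\ind{\tau_i^N\le t<\theta_i^N}\delta_{g_i^N(t)}\in\M(\R)$.

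\begin{theorem}\label{thm:fsp}
Consider FSP under Assumption \ref{ass}, and let $(W,\iota)$ be given by \eqref{eq:W}. On each connected component $I$ of $\{W>0\}$ there is a continuous non-decreasing $V:I\to\R$, unique up to an additive constant, such that
\begin{equation}\label{eq:clock}
\int_{(I\cap[0,t])\times E}\Big(1-\frac{V(t)-V(s)}{y}\Big)^+A(ds,dy)=W(t),\qquad t\in I.
\end{equation}
Moreover $(\bar\zeta^N,\bar\iota^N)\To(\zeta,\iota)$, where $\zeta_t=0$ if $W(t)=0$, and for $t\in I$,
\begin{equation}\label{eq:fsp}
\zeta_t(-\infty,x]=\sup_{u\in I\cap[0,t]}\Big[A\big\{(s,y):u\le s\le t,\ y-V(t)+V(s)\le x\big\}-\mu(t)+\mu(u)\Big].
\end{equation}
\end{theorem}

\section{Proofs}

We first deduce Theorem \ref{thm:main} from the lemmas that follow it. The main step is Lemma \ref{lem:unique}, which builds a double envelope from two different fluid solutions.

\begin{proof}[Proof of Theorem \ref{thm:main}]
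Every queue of \S\ref{sec:model} satisfies (F1), (F3) and (F4) exactly. By \eqref{eq:balance}, it satisfies (F2) up to an error bounded by the largest size that has arrived.

(i) Given an input, replace $\alpha_0$ and each $\alpha_{k/n}-\alpha_{(k-1)/n}$ by a finitely supported measure within distance $n^{-2}$. Split the atoms into jobs of size at most $1/n$, arriving at times $0$ and $k/n$ respectively, and serve them with capacity $\mu$. Lemma \ref{lem:compact}, applied to these queues, gives a fluid solution. Uniqueness is Lemma \ref{lem:unique}.

(ii) Metrize locally uniform convergence. By Lemma \ref{lem:compact}, the inputs having two solutions at distance at least $1/k$ form a closed set. Hence the inputs with a unique solution form a Borel set, and by the same lemma the solution map is continuous on it. So $(\xi,\beta,\iota)$ is a random variable.

By the Skorokhod representation and transfer theorems \cite[Theorems 4.30 and 6.10]{Kallenberg}, we can realize the queues on one probability space, keeping the law of each, so that both convergences in Assumption \ref{ass} hold almost surely. Since $\alpha$ is continuous, the convergence is locally uniform and the largest jump of $\bar\alpha^N(E)$ on $(0,T]$ tends to $0$. With the assumption on initial jobs, this gives $\bar J^N\to0$ locally uniformly. Lemma \ref{lem:compact} and uniqueness now give almost sure locally uniform convergence to $(\xi,\beta,\iota)$.

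If $t_N\to t$, then $\bar\xi_{t_N}^N\to\xi_t$, and the joint continuity of $g$ gives $N^{-1}\hat\xi_{t_N}^N\to\hat\xi_t$. The same applies to $\beta$, so the hatted processes converge locally uniformly too.

(iii) This is Lemma \ref{lem:frontier}, combined with (i).
\end{proof}

\begin{lemma}\label{lem:compact}
Let $(\alpha^n,\mu^n)\in\D_\M^\uparrow\times\C^\uparrow$ converge locally uniformly to an input $(\alpha,\mu)$. Let $(\xi^n,\beta^n,\iota^n)\in\D_\M\times\D_\M^\uparrow\times\C^\uparrow$ satisfy (F1), (F3) and (F4) with $\alpha^n$, and suppose that $\beta^n(E)+\iota^n-\mu^n\to0$ locally uniformly. Then every subsequence has a further subsequence converging locally uniformly to a fluid solution for $(\alpha,\mu)$.
\end{lemma}

\begin{proof}
For $t\le T$ we have $\beta_t^n\le\alpha_T^n$. Since $\alpha_T^n$ converges, Prokhorov's theorem places all these $\beta_t^n$ in one compact subset of $\M$. Also, uniformly in $s\le t\le T$,
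\[
(\beta_t^n-\beta_s^n)(E)+\iota^n(t)-\iota^n(s)=\mu(t)-\mu(s)+o(1).
\]
Thus $(\beta^n,\iota^n)$ is asymptotically equicontinuous. By the Arzel\`a--Ascoli argument, a subsequence converges locally uniformly to some $(\beta,\iota)\in\C_\M^\uparrow\times\C^\uparrow$. Along it, $\xi^n\to\xi:=\alpha-\beta\ge0$, so (F1) and (F2) hold. Furthermore, $B^n\to B$ weakly on $[0,T]\times E$ and $d\iota^n\to d\iota$ weakly on $[0,T]$.

Put
\[
\Phi_n(u,z)=\int1\wedge\big(g_z(u)-g_{z'}(u)\big)^+\,\xi_u^n(dz'),
\]
and define $\Phi$ in the same way from $\xi$. These functions are uniformly bounded for $u\le T$, and $\Phi_n(u_n,z_n)\to\Phi(u,z)$ whenever $(u_n,z_n)\to(u,z)$. Integrating over $[0,T]\times E$, we get $\int\Phi\,dB=\lim\int\Phi_n\,dB^n=0$, which is (F3). Similarly $\int_0^T\xi_u(E)\,d\iota(u)=\lim\int_0^T\xi_u^n(E)\,d\iota^n(u)=0$, which is (F4).
\end{proof}

The next lemma produces a curve from almost sure comparisons between independent samples.

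\begin{lemma}\label{lem:curve}
Let $\omega=(U,\sigma_1,Z_1,\sigma_2,Z_2)$ be a random element of $\R_+\times(\R_+\times E)^2$ such that $U$ has an atomless law and $\sigma_1,\sigma_2\le U$. Suppose that, with an independent copy $\omega'$, almost surely
\begin{equation}\label{eq:compare}
\sigma_1'<U\ \Longrightarrow\ g_{Z_2}(U)\le g_{Z_1'}(U),\qquad
\sigma_2'<U\ \Longrightarrow\ g_{Z_1}(U)\le g_{Z_2'}(U).
\end{equation}
Then there is a curve $e$ such that, with positive probability, both $(\sigma_1,Z_1)$ and $(\sigma_2,Z_2)$ touch $e$ at $U$.
\end{lemma}

\begin{proof}
Let $\K$ be the support of $\law(\omega)$, and write its points as $w=(u,s_1,z_1,s_2,z_2)$. On $\K$ we have $s_1,s_2\le u$. The pairs $(w,w')$ violating \eqref{eq:compare} form an open null set. Therefore \eqref{eq:compare} holds everywhere on $\K\times\K$.

The coordinate $u$ has only countably many local maximum values on $\K$, since each is the supremum of $u$ over a member of a countable base of $\K$. Let $\K_0$ consist of the points of $\K$ whose coordinate $u$ is none of these values. Then $\PP(\omega\in\K_0)=1$, and each $w\in\K_0$ is a limit of points $w^n\in\K$ with $u^n>u$. Applying \eqref{eq:compare} to $(w^n,w')$ and letting $n\to\infty$, we obtain, for $w,w'\in\K_0$,
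\begin{equation}\label{eq:compare2}
s_1'\le u\ \Longrightarrow\ g_{z_2}(u)\le g_{z_1'}(u),\qquad
s_2'\le u\ \Longrightarrow\ g_{z_1}(u)\le g_{z_2'}(u).
\end{equation}
Taking $w'=w$ gives $g_{z_1}(u)=g_{z_2}(u)$. Taking $u'=u$, and then exchanging $w$ and $w'$, shows that this common value depends only on $u$. Call it $e(u)$.

Choose a compact $\K_1\subset\K_0$ of positive probability, and let $K$ be its projection on the coordinate $u$. The graph of $e$ over $K$ is a continuous image of $\K_1$. It is therefore compact, and $e$ is continuous on $K$. By \eqref{eq:compare2}, for every $w'\in\K_1$ both pairs $(s_j',z_j')$ touch $e|_K$ at $u'$.
\end{proof}

In the next two lemmas we fix $T$, put $\nu=\alpha_T$, and disintegrate $A$ and $B$ on $[0,T]\times E$ with respect to the type. This gives jointly Borel functions $a_z(t)$ and $b_z(t)$, right-continuous and non-decreasing in $t\in[0,T]$, with
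\begin{equation}\label{eq:disint}
\alpha_t(dz)=a_z(t)\,\nu(dz),\qquad\beta_t(dz)=b_z(t)\,\nu(dz),\qquad0=b_z(0)\le b_z\le a_z\le a_z(T)=1.
\end{equation}
The inequality $b_z\le a_z$ holds at $T$ and at rational times outside one $\nu$-null set, and extends by right continuity. On the exceptional set we put $a_z\equiv1$ and $b_z\equiv0$.

We also use the following fact. If $\delta$ is right-continuous and of bounded variation, then, as signed measures,
\begin{equation}\label{eq:convex}
d(\delta^+)\le\ind{\delta>0}\,d\delta\qquad\text{and}\qquad d(\delta^+)\le\ind{\delta\ge0}\,d\delta.
\end{equation}
To see this, let $\phi$ be convex and $C^1$. The chain rule, with convexity used at the jumps, gives $\phi(\delta(t))-\phi(\delta(s))\le\int_{(s,t]}\phi'(\delta(u))\,d\delta(u)$. Now let $\phi(x)\to x^+$, with $\phi'$ converging boundedly and pointwise to $\mathbf1_{(0,\infty)}$ or to $\mathbf1_{[0,\infty)}$.

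\begin{lemma}\label{lem:unique}
An input with two different fluid solutions has a double envelope.
\end{lemma}

\begin{proof}
By \eqref{eq:W}, the two solutions have the same $\iota$. Hence $B^1$ and $B^2$ have the same time marginal $d(\mu-\iota)$. Choose $T$ with $\beta_T^1\ne\beta_T^2$ and restrict all measures to $[0,T]$. In the notation \eqref{eq:disint}, put
\[
\delta_z=b_z^1-b_z^2,\qquad P_1=\{(u,z):\delta_z(u)>0\},\qquad P_2=\{(u,z):\delta_z(u)<0\}.
\]
Let $m_j$ be the time marginal of $B^j|_{P_j}$. It records when solution $j$ serves types on which it is ahead of the other solution.

\emph{Step 1: $m_1$ and $m_2$ are not mutually singular.} Suppose that a Borel set $G\subset[0,T]$ satisfies $m_1(G^c)=m_2(G)=0$. Use the first inequality of \eqref{eq:convex} on $G^c$ and the second on $G$, and integrate with respect to $\nu$. This gives
\[
\int\delta_z(T)^+\,\nu(dz)\le B^1(H)-B^2(H),\qquad H=\big(P_1\cap(G^c\times E)\big)\cup\big(P_2^c\cap(G\times E)\big).
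\]
Since $m_1(G^c)=0$, we have $B^1(H)\le B^1(G\times E)$. Since $m_2(G)=0$, we have $B^2(H)\ge B^2(G\times E)$. The time marginals agree, so the integral vanishes and $\beta_T^1\le\beta_T^2$. These two measures have the same total mass, so they are equal, a contradiction.

\emph{Step 2: two random pairs.} Let $U$ have law proportional to $m_1\wedge m_2$. Then $\law(U)\ll d\mu$, so this law is atomless and $U<T$ almost surely. Given $U$, draw $Z_j$ from the conditional law of the type under $B^j|_{P_j}$ at time $U$. Then $\law(U,Z_j)\ll B^j|_{P_j}$. In particular $\law(Z_j)\ll\nu$ and
\[
\delta_{Z_1}(U)>0>\delta_{Z_2}(U),
\]
so that $Z_1\ne Z_2$.

We have $b_{Z_1}^2(U)<b_{Z_1}^1(U)\le a_{Z_1}(U)$. Given $(U,Z_1,Z_2)$, draw $L$ uniformly from $(b_{Z_1}^2(U),a_{Z_1}(U))$ and set $\sigma_1=\min\{s:a_{Z_1}(s)\ge L\}$. Then $\sigma_1\le U$ and $a_{Z_1}(\sigma_1)>b_{Z_1}^2(U)$. The quantile function of $a_z$ sends Lebesgue measure on $(0,1)$ to the law with distribution function $a_z$. So the conditional law of $\sigma_1$ is absolutely continuous with respect to that law, taken at $z=Z_1$, and therefore $\law(\sigma_1,Z_1)\ll A$. Define $\sigma_2$ in the same way, exchanging the indices $1$ and $2$.

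By right continuity there is a rational $r<T$ such that the event
\[
\big\{U<r,\quad a_{Z_1}(\sigma_1)>b_{Z_1}^2(r),\quad a_{Z_2}(\sigma_2)>b_{Z_2}^1(r)\big\}
\]
has positive probability. Condition on this event. Then, by monotonicity,
\begin{equation}\label{eq:waiting}
a_{Z_1}>b_{Z_1}^2\ \text{ on }[\sigma_1,r],\qquad a_{Z_2}>b_{Z_2}^1\ \text{ on }[\sigma_2,r].
\end{equation}

\emph{Step 3: verification of \eqref{eq:compare}.} Let $\omega=(U,\sigma_1,Z_1,\sigma_2,Z_2)$, and let $\omega'$ be an independent copy. The density of $\xi_u^2$ with respect to $\nu$ is $a_z(u)-b_z^2(u)$. Since $\law(U,Z_2)\ll B^2$, condition (F3) shows that almost surely the set
\[
\{z:a_z(U)>b_z^2(U),\ g_z(U)<g_{Z_2}(U)\}
\]
is $\nu$-null. The type $Z_1'$ is independent of $\omega$ and $\law(Z_1')\ll\nu$, so almost surely it lies outside this set. If $\sigma_1'<U$, then $a_{Z_1'}(U)>b_{Z_1'}^2(U)$ by \eqref{eq:waiting}, because $U<r$. Hence $g_{Z_1'}(U)\ge g_{Z_2}(U)$. The second implication in \eqref{eq:compare} is symmetric.

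Lemma \ref{lem:curve} now supplies a curve. Conditioning on the event that both pairs touch it at $U$ gives a double envelope.
\end{proof}

\begin{lemma}\label{lem:frontier}
If an upper semicontinuous $\ell$ satisfies \eqref{eq:frontier}, then \eqref{eq:formula} defines a fluid solution. If the input has no envelope, such an $\ell$ exists.
\end{lemma}

\begin{proof}
Let $\ell$ be as stated. Equation \eqref{eq:frontier} makes $\beta$ continuous and gives (F2) and $\xi(E)=W$, hence (F4). Condition (F1) is clear. If $\theta_\ell(s,z)=u<\infty$, upper semicontinuity gives $g_z(u)\le\ell(u)$. If $s'<u<\theta_\ell(s',z')$, then $g_{z'}(u)\ge\ell(u)$. Since $A(\{u\}\times E)=0$ for $u>0$ and $B(\{0\}\times E)=0$, this proves (F3).

For existence, take any fluid solution and put $\ell(u)=\inf\{x:\hat\xi_u(-\infty,x)>0\}$. The path $\hat\xi$ is weakly continuous, so $\ell$ is upper semicontinuous. We have $\xi_u\{z:g_z(u)<\ell(u)\}=0$ for all $u$, and (F3) says that $g_z(u)\le\ell(u)$ for $B$-a.e.\ $(u,z)$.

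Fix $T$ and use \eqref{eq:disint}. On $E\times(0,1)$, with the measure $\nu(dz)\,dl$, define
\[
\sigma=\min\{s:a_z(s)\ge l\},\qquad\theta=\inf\{u\le T:b_z(u)\ge l\}.
\]
Then $\sigma\le\theta$. The pair $(\sigma,z)$ is distributed as $A|_{[0,T]\times E}$, and $(\theta,z)$ on $\{\theta\le T\}$ as $B|_{[0,T]\times E}$. For $v\le T$, the type $z$ on $\{\sigma\le v<\theta\}$ is distributed as $\xi_v$. Write $\theta_\ell$ for $\theta_\ell(\sigma,z)$, and fix a rational $r<T$.

For $v<r$, the set $O_v=\{(s,z):s<v,\ g_z(v)<\ell(v)\}$ is open. The set $\{(\sigma,z)\in O_v,\ \theta>r\}$ has measure at most $\xi_v\{z:g_z(v)<\ell(v)\}=0$. By the Lindel\"of property, $\bigcup_{v<r}O_v$ is a union of countably many of the $O_v$. Hence $\{\theta_\ell<r<\theta\}$ is null.

Suppose that $\{\theta<r<\theta_\ell\}$ is not null. Normalize the measure on this set, and put $U=\theta$ and $(\sigma_1,Z_1)=(\sigma_2,Z_2)=(\sigma,z)$. Then $\law(U)\ll d\mu$ and $\law(\sigma_1,Z_1)\ll A$. For an independent copy with $\sigma_1'<U$, we have $U<r<\theta_\ell'$, and so almost surely $g_{Z_1'}(U)\ge\ell(U)\ge g_{Z_1}(U)$. Lemma \ref{lem:curve} then yields an envelope, contrary to assumption.

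It follows that $\theta\wedge T=\theta_\ell\wedge T$ almost everywhere. Thus $A\{\theta_\ell\le t\}=\beta_t(E)=\mu(t)-\iota(t)$ for $t<T$, and $T$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Let $e$ and $\omega=(U,\sigma_1,Z_1,\sigma_2,Z_2)$ form a double envelope. For some $M$ and some disjoint open sets $O_1,O_2\subset E$, the following event has positive probability: $Z_j\in O_j$ and $1/M\le y(Z_j)\le M$ for $j=1,2$, and the densities of $\law(U)$ and $\law(\sigma_j,Z_j)$ with respect to $d\mu$ and $A$, evaluated at these variables, are at most $M$. Condition on this event. For small $c\in(0,1/M]$ we then have
\[
A^\circ:=c\law(\sigma_1,Z_1)+c\law(\sigma_2,Z_2)\le A,\qquad d\mu^\circ:=c\law(U)\le d\mu.
\]
In particular $(\alpha^\circ,\mu^\circ)$ is an input. Put $\beta_t^j=c\,\PP(U\le t,\ Z_j\in\cdot\,)$. For large $t$, the measures $\beta_t^1$ and $\beta_t^2$ are nonzero and carried by disjoint sets.

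Take independent copies $\omega^k$ of $\omega$. For each $j$ and $k$, independently with probability $c/y(Z_j^k)$, create a job of \emph{family $j$} with arrival time $\sigma_j^k$, type $Z_j^k$, size $y(Z_j^k)$ and \emph{target time} $U^k$. The $N$-th queue receives the jobs with $k\le N$.

By the strong law of large numbers, almost surely $\bar\alpha_t^N\to\alpha_t^\circ$ for all rational $t$. Likewise, the scaled work of family $j$ with target time at most $t$, as a measure on types, converges to $\beta_t^j$. The paths are monotone and the limits are continuous, so these convergences are locally uniform. Fix a realization for which this holds, the $U^k$ are distinct and positive, and every job lies in $\operatorname{supp}A$ and touches $e$ at its target time.

We define sequence $j$ for large $N$. Let $u_1<\dots<u_n$ be the target times of family $j$, and $y_1,\dots,y_n$ the corresponding sizes. Let $s_0\le u_1$ be the first arrival time. Take $\mu^N$ piecewise linear, with slope $1$ before $s_0$ and after $u_n$, and with $\mu^N(u_{l+1})-\mu^N(u_l)=y_l$. If $s_0<u_1$, add a duplicate of a job with the lowest value among those arriving at $s_0$. Admit the duplicate at $s_0$, and let $\mu^N(u_1)-\mu^N(s_0)$ equal its size. Then $\bar\mu^N\to\mu^\circ$ locally uniformly.

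At time $u_l$ admit the job of family $j$ with that target time. This obeys the policy. By induction the server becomes free exactly at $u_l$. The job has arrived and has value $e(u_l)$. Every other waiting job touches $e$, and so has value at least $e(u_l)$.

The work admitted after $u_n$ is bounded in $N$ on bounded time intervals. Hence $\bar\xi^N\to\alpha^\circ-\beta^j$ along sequence $j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:criteria}]
(a) A double envelope requires $g_{Z_1}(U)=g_{Z_2}(U)$ with $Z_1\ne Z_2$.

(b) Suppose that there is a double envelope. The law of $U$ is atomless, so $U>0$ almost surely. We first show that $\sigma_j<U$ almost surely. On $\{\sigma_j=U\}$, the pair $(\sigma_j,Z_j)$ lies in $\{(s,z):s\in K,\ s>0,\ g_z(s)=e(s)\}$. Under (b1) this set is $A$-null. Under (b2), if $\PP(\sigma_j=U)>0$, there are two pairs $(u,z)$ and $(v,z')$ with $0<u<v$ that satisfy (b2) and touch $e$ at their arrival times. Then $g_z(v)<c=e(v)$, which is impossible because $(u,z)$ touches $e$.

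Now consider an outcome with $\sigma_1,\sigma_2<U=u$. The two trajectories agree at $u$, so their derivatives there differ. Choose a rational $q$ strictly between the derivatives. The function $v\mapsto g_{Z_1}(v)\wedge g_{Z_2}(v)-qv$ has a strict local maximum at $u$. On $K$ near $u$ we have $e\le g_{Z_1}\wedge g_{Z_2}$, with equality at $u$. So $u$ is a strict local maximum of $e(v)-qv$ on $K$. A function on $K$ has only countably many strict local maxima. Hence $U$ lies almost surely in a fixed countable set, a contradiction.

(c) Fix a curve $e$, and let $(s,z),(s',z')$ be labeled as in (c). If $(s',z')$ touches $e$ at $u$, then $u\ge s$ and $g_z(u)<e(u)$, so $(s,z)$ does not touch $e$. Outside a null set, each fiber of $\pi$ therefore contains at most one touching pair. All touching pairs have $s\le\max K$, and the conditional laws are atomless. So the touching pairs form an $A$-null set.

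For the last assertion, (F1) and (F2) give $\xi\{z\le x\}=\alpha\{z\le x\}-\mu+\eta$, where $\eta=\beta\{z>x\}+\iota\in\C^\uparrow$. By (F3) and (F4), $\int\xi\{z\le x\}\,d\eta=0$. Skorokhod's lemma gives \eqref{eq:static}, as in \cite{ABKR}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hrrn}]
The trajectories \eqref{eq:hrrn} are lines, and their value and slope at any one time determine $(a,y)$. Each $A^N$ is carried by the closed set $\{s=a^+\}$, and hence so is $A$, almost surely. On this set, $s>0$ implies $a=s$. Thus Proposition \ref{prop:criteria}(b) applies, with (b2) and $c=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fsp}]
Use the coupling from the proof of Theorem \ref{thm:main}, and fix a path on which the scaled inputs converge and $\bar J^N\to0$. Both the real and the virtual queue are non-idling, so both have workload $W^N=\Gamma_1(\alpha^N(E)-\mu^N)$, and $\iota^N=\Gamma_2(\alpha^N(E)-\mu^N)$. Thus $(\bar W^N,\bar\iota^N)\to(W,\iota)$ locally uniformly.

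Fix a component $I$, and put $t_*=\inf I$. Either $t_*=0\in I$, or $t_*\notin I$ and $W(t_*)=0$. Fix $t_0\in I$ and normalize all clocks to vanish at $t_0$.

\emph{Step 1: limit points of $V^N$ solve \eqref{eq:clock}.} On a compact subinterval of $I$ with right endpoint $T$, we have $\bar W^N\ge c$ for some $c>0$ and all large $N$. By tightness there is $M$ with $\bar\alpha_T^N(M,\infty)\le c/2$ for all $N$. Virtual jobs of size at most $M$ then hold at least $cN/2$ units of work. So $n^N\ge cN/(2M)$ and $dV^N\le(2M/c)\,d\bar\mu^N$ on the subinterval. Hence $(V^N)$ is relatively compact for locally uniform convergence on $I$.

Let $V$ be a limit point. Summing the virtual residual sizes gives
\[
\bar W^N(t)=\int_{[0,t]\times E}\Big(1-\frac{V^N(t)-V^N(s)}{y}\Big)^+\bar A^N(ds,dy).
\]
For $u\le t$ in $I$, the part of the integral with $s\in[u,t]$ converges along the subsequence to the corresponding integral for $V$ and $A$. If $0\in I$, take $u=0$ to get \eqref{eq:clock}. Otherwise, the part with $s<u$ is at most $\bar W^N(u)$, which tends to $W(u)$. Letting $u\downarrow t_*$ gives \eqref{eq:clock}.

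\emph{Step 2: uniqueness of the clock.} Let $V_1$ and $V_2$ be continuous non-decreasing solutions of \eqref{eq:clock}. Let $\Lambda_t$ be the measure $y^{-1}A(ds,dy)$ on $(I\cap[0,t])\times E$, and put
\[
r_j=r_j(t;s,y)=\Big(1-\frac{V_j(t)-V_j(s)}{y}\Big)^+,\qquad n_j(t)=\Lambda_t\{r_j>0\}\in(0,\infty].
\]
As a function of $t\ge s$, $r_j$ starts at $1$ and satisfies $dr_j=-y^{-1}\ind{r_j>0}\,dV_j$. By \eqref{eq:clock} and Tonelli's theorem, $dW=d\alpha(E)-n_j\,dV_j$ on $I\setminus\{0\}$. Since $\iota$ is constant on $I$, this means that $n_j\,dV_j=d\mu$. Consequently $n_j<\infty$ holds $d\mu$-a.e., and $dV_j=d\mu/n_j$.

Let $\Delta(t)=\int_{(I\cap[0,t])\times E}(r_1-r_2)^+\,dA$, and put
\[
k=\Lambda_t\{r_1>r_2>0\},\qquad l=\Lambda_t\{r_1>r_2=0\},\qquad m=\Lambda_t\{0<r_1\le r_2\}.
\]
Then $n_1=k+l+m$ and $n_2\ge k+m$, so $kn_1\le(k+l)(k+m)\le(k+l)n_2$. By \eqref{eq:convex} and Fubini's theorem,
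\[
d\Delta\le k\,dV_2-(k+l)\,dV_1=\Big(\frac{k}{n_2}-\frac{k+l}{n_1}\Big)d\mu\le0.
\]
If $0\in I$, then $\Delta(0)=0$. Otherwise $\Delta(t)\le W(t)\to0$ as $t\downarrow t_*$. So $\Delta\equiv0$. By symmetry, $r_1=r_2$ holds $A$-a.e.\ for each $t$. Hence $n_1=n_2$ and $dV_1=dV_2$. With Step 1, this shows that $V^N\to V$ locally uniformly on $I$.

\emph{Step 3: the real queue.} It suffices to prove that $\bar\zeta_{t_N}^N\to\zeta_t$ whenever $t_N\to t$, since this implies continuity of $\zeta$ and locally uniform convergence. If $W(t)=0$, it follows from $\bar\zeta^N(\R)\le\bar W^N$. So let $t\in I$.

Give job $i$ the tag $S_i^N+V^N(\tau_i^N)$. Its value at time $t$ is its tag minus $V^N(t)$. The real queue is therefore a queue of \S\ref{sec:model} with the tags as types, type space $E'=[-\infty,\infty]$, and $g_x\equiv\arctan x$. We mark its processes with primes.

The space $E'$ is compact, and the total mass of $\bar\alpha'^N$ converges locally uniformly to a continuous function. As in Lemma \ref{lem:compact}, every subsequence has a further one along which $\bar\alpha'^N$ converges locally uniformly to a continuous $\alpha'$. By Lemma \ref{lem:compact} and \eqref{eq:static}, along it $\bar\xi'^N\to\xi'$, where
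\begin{equation}\label{eq:tags}
\xi_v'[-\infty,x]=\sup_{0\le u\le v}\big[A'([u,v]\times[-\infty,x])-\mu(v)+\mu(u)\big],\qquad v\ge0.
\end{equation}
Since $V^N\to V$ locally uniformly on $I$, the restriction of $A'$ to $I\times E'$ is the image of $A|_{I\times E}$ under $(s,y)\mapsto(s,y+V(s))$.

Suppose that $t_*\notin I$. Then $\xi_{t_*}'=0$ and $A'(\{t_*\}\times E')=0$. By \eqref{eq:tags} at $v=t_*$, the terms with $u<t_*$ in \eqref{eq:tags} at $v=t$ are at most the term with $u=t_*$. That term is the limit of the terms with $u\downarrow t_*$.

So, whether or not $t_*\in I$, the supremum at $v=t$ may be restricted to $u\in I$. In both cases we also have $\xi_t'\le A'((I\cap[0,t])\times\cdot\,)$, so $\xi_t'$ has no mass at $\pm\infty$. Thus $\xi_t'$ does not depend on the subsequence, and $\bar\xi_{t_N}'^N\to\xi_t'$ in $\M(\R)$. Shifting by $-V^N(t_N)\to-V(t)$ gives \eqref{eq:fsp}.
\end{proof}

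\section{Examples}

The first example exhibits a double envelope. The other two solve HRRN and FSP for a common input. In those two, the system starts empty, $\mu(t)=t$, and work arrives at a constant rate $\rho>1$, spread over sizes according to a probability measure $\lambda$ on $(0,\infty)$. Then $W(t)=(\rho-1)t$ and $\iota=0$.

\subsection*{Linear aging with two rates}
Let the initial value of a job be its size, and let jobs of class $c\in\{1,2\}$ age linearly at rate $c$. Thus $E=\R\times\{1,2\}$ and $g_{(x,c)}(t)=x-ct$. Put $e(t)=4-3t$ on $[0,1]$ and $\mu^N(t)=Nt$. Define $t_0=0$ and $t_{k+1}=t_k+e(t_k)/N$ as long as $t_k\le1$.

During $[0,1]$, let jobs of one class arrive at the times $t_k$, and jobs of the other class at the midpoints between them. A job arriving at time $s$ has size $e(s)$. Whichever class arrives at the $t_k$, the limiting input is the same: each class brings work at rate $1$, with initial value $e(s)$ at time $s$. All the measures $\hat\alpha_t$ are atomless.

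At time $t_k$, a job that arrived at $s<t_k$ has value $e(s)-c(t_k-s)>e(t_k)$. So the server admits the new arrival, with no tie to break, and finishes it at $t_{k+1}$. The other class receives no service during $[0,1]$. Therefore $N^{-1}\hat\xi_1^N$ converges to the uniform law on $[1,3]$ if class $1$ is left waiting, and to the uniform law on $[1,2]$ if class $2$ is.

Here $e$ is a double envelope. Distinct trajectories are never tangent, so the example also shows that the requirement ``(b1) or (b2)'' cannot be dropped from Proposition \ref{prop:criteria}(b).

\subsection*{Highest response ratio next}
Proposition \ref{prop:criteria}(c) applies with $\pi$ equal to the size, so the limit is described by Theorem \ref{thm:main}(iii). For $\ell(t)=-ct$ with $c>0$, work of size $y$ arriving at time $s$ has
\[
\theta_\ell=\frac{s}{1-cy}\quad\text{if }y<1/c,\qquad\theta_\ell=\infty\quad\text{if }y\ge1/c.
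\]
Equation \eqref{eq:frontier} becomes
\[
\rho\int(1-cy)^+\,\lambda(dy)=1.
\]
The left side is continuous in $c$ and decreases from $\rho$ to $0$, strictly while it is positive. So there is exactly one root $c>0$, and it determines the fluid limit. The waiting work at time $t$ is spread over sizes as $\rho t\,(cy\wedge1)\,\lambda(dy)$.

In particular, work of size at least $1/c$ is never served in the fluid limit. If $\lambda$ has unbounded support, HRRN thus starves large jobs at fluid scale for every $\rho>1$.

\subsection*{Fair sojourn protocol}
Here $I=(0,\infty)$. Substituting $V(t)=\gamma\log t$ reduces \eqref{eq:clock} to
\[
\rho\int\frac{\gamma}{y}\big(1-e^{-y/\gamma}\big)\,\lambda(dy)=1.
\]
This is the equation of \cite{JR} for the growth rate $1/\gamma$ of an overloaded processor sharing queue. Its left side increases strictly from $0$ to $\rho$, so it has exactly one root $\gamma>0$.

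Put $h(x)=\rho\int e^{-(y-x)^+/\gamma}\,\lambda(dy)$. Of the work that has arrived by time $t$, the amount with current value at most $x$ is $t\,h(x)$. The bracket in \eqref{eq:fsp} equals
\[
\rho\int\big(te^{-(y-x)^+/\gamma}-u\big)^+\lambda(dy)-(t-u).
\]
It is convex in $u$, so its supremum is the larger of its values at $u=0+$ and $u=t$. Hence
\[
\zeta_t(-\infty,x]=t\,\big(h(x)-1\big)^+.
\]
The queue therefore consists of exactly the work whose value exceeds the root $y_0$ of $h(y_0)=1$. Work of size $y$ arriving at time $s>0$ is served at time $s\,e^{(y-y_0)^+/\gamma}$. In contrast with HRRN, every size is served in finite fluid time.

\begin{thebibliography}{99}

\bibitem{Anulova} S.~V. Anulova. On Markov stopping times with a given distribution for a Wiener process. \emph{Theory Probab. Appl.} 25, 1980.

\bibitem{Atar} R. Atar. A weak formulation of free boundary problems and its application to hydrodynamic limits of particle systems with selection. arXiv:2011.07535.

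\bibitem{ABKR} R. Atar, A. Biswas, H. Kaspi and K. Ramanan. A Skorokhod map on measure-valued paths with applications to priority queues. \emph{Ann. Appl. Probab.} 28:418--481, 2018.

\bibitem{AS} R. Atar and Y. Shadmi. Fluid limits for earliest-deadline-first networks. \emph{Stochastic Process. Appl.} 157:279--307, 2023.

\bibitem{AL} E.~M. Azevedo and J.~D. Leshno. A supply and demand framework for two-sided matching markets. \emph{J. Political Economy} 124:1235--1268, 2016.

\bibitem{BH} P. Brinch Hansen. An analysis of response ratio scheduling. \emph{Proc. IFIP Congress}, 1971.

\bibitem{CCCS} X. Chen, L. Cheng, J. Chadam and D. Saunders. Existence and uniqueness of solutions to the inverse boundary crossing problem for diffusions. \emph{Ann. Appl. Probab.} 21, 2011.

\bibitem{CT} M.~G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.} 78:385--390, 1980.

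\bibitem{DGP} D.~G. Down, H.~C. Gromoll and A.~L. Puha. Fluid limits for shortest remaining processing time queues. \emph{Math. Oper. Res.} 34:880--911, 2009.

\bibitem{EJ} E. Ekstr\"om and S. Janson. The inverse first-passage problem and optimal stopping. arXiv:1508.07827.

\bibitem{FH} E.~J. Friedman and S.~G. Henderson. Fairness and efficiency in web server protocols. \emph{Proc. ACM SIGMETRICS}, 2003.

\bibitem{GK} H.~C. Gromoll and M. Keutel. Invariance of fluid limits for the shortest remaining processing time and shortest job first policies. arXiv:1007.2469.

\bibitem{GPW} H.~C. Gromoll, A.~L. Puha and R.~J. Williams. The fluid limit of a heavily loaded processor sharing queue. \emph{Ann. Appl. Probab.} 12:797--859, 2002.

\bibitem{HHM} R.~C. Hampshire, M. Harchol-Balter and W.~A. Massey. Fluid and diffusion limits for transient sojourn times of processor sharing queues with time varying rates. \emph{Queueing Syst.} 53:19--30, 2006.

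\bibitem{JR} A. Jean-Marie and P. Robert. On the transient behavior of the processor sharing queue. \emph{Queueing Syst.} 17:129--136, 1994.

\bibitem{Kallenberg} O. Kallenberg. \emph{Foundations of Modern Probability}, 2nd edition. Springer, 2002.

\bibitem{Kleinrock} L. Kleinrock. A delay dependent queue discipline. \emph{Naval Res. Logist. Quart.} 11:329--341, 1964.

\bibitem{KS} A. Klump and M. Savov. Conditions for existence and uniqueness of the inverse first-passage time problem applicable for L\'evy processes and diffusions. Preprint, 2023.

\bibitem{Loynes} R.~M. Loynes. Stopping times on Brownian motion: some properties of Root's construction. \emph{Z. Wahrsch. Verw. Gebiete} 16:211--218, 1970.

\bibitem{OSZ} B. Oz, S. Shneer and I. Ziedins. Static vs accumulating priorities in healthcare queues under heavy loads. arXiv:2003.14087.

\bibitem{PSW} A.~L. Puha, A.~L. Stolyar and R.~J. Williams. The fluid limit of an overloaded processor sharing queue. \emph{Math. Oper. Res.} 31:316--350, 2006.

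\bibitem{Schrage} L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. \emph{Oper. Res.} 16:687--690, 1968.

\bibitem{Shadmi} Y. Shadmi. Fluid limits for shortest job first with aging. arXiv:2011.07758.

\bibitem{STZ} D.~A. Stanford, P. Taylor and I. Ziedins. Waiting time distributions in the accumulating priority queue. \emph{Queueing Syst.} 77:297--330, 2014.

\end{thebibliography}

\end{document}
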